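\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SA}{\mathfrak{S}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\title{The Statistical Price of Linear Stochastic Approximation\\ in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy can be lost by learning an operator with linear stochastic approximation instead of the best estimator. The kernel is any bounded Mercer operator-valued kernel. The scheme is any linear one-pass recursion, with preconditioning, momentum and averaging tailored to the kernel and the input distribution. We show that the minimax risk of this class is given exactly by an averaged Riccati equation. Fix a positive noise level and a source condition of order $r$. Let $T^{-a}$ be the best rate in the class and $T^{-b}$ the minimax rate over all estimators. Then $a=b$ when $r\geq1/2$. In the misspecified case $r<1/2$, the pairs that occur are exactly those with
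\[
\frac{2r}{2r+1}\leq a\leq1,\qquad a\leq b\leq\frac{3a}{2+\max\{a,2r\}}.
\]
Linear stochastic approximation therefore attains the optimal exponent for every kernel if and only if the model is well specified. The largest gaps require infinite-dimensional outputs. Without noise, for every $r>0$, the minimax risk can be $O(2^{-T})$ while every such scheme has risk at least of order $T^{-2r}$.
\end{abstract}

\section{Introduction}

Let $\X$ be a Polish space, $\Y$ a real separable Hilbert space, and $\rho_\X$ a probability measure of full support on $\X$. Write $\LL=L^2(\X,\rho_\X;\Y)$, with norm $\|\cdot\|_{\rho_\X}$. Let $K$ be a nonzero Mercer operator-valued kernel with $\sup_x\|K(x,x)\|\leq1$. Denote its reproducing kernel Hilbert space by $\HK$ and its integral operator on $\LL$ by $L_K$. We do not assume that $L_K$ is compact. We observe independent pairs $(x_t,y_t)_{t\leq T}$ from a law $\rho$ with marginal $\rho_\X$, whose regression operator $h^\dagger(x)=\be[y\mid x]$ satisfies
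\begin{equation}\label{class}
h^\dagger\in\mathcal B_r:=\{L_K^rg:\|g\|_{\rho_\X}\leq1\},\qquad
\be\big[\|y-h^\dagger(x)\|_\Y^2\mid x\big]\leq\sigma^2\quad\text{a.s.}
\end{equation}
For $r\geq1/2$ the target lies in $\HK$. The case $r<1/2$ is called misspecified.

In this generality, Yang and Shi \cite{YS} analyze the iteration
\begin{equation}\label{sgd}
h_1=0,\qquad h_{t+1}=h_t-\eta_tK(\cdot,x_t)(h_t(x_t)-y_t).
\end{equation}
With suitable finite-horizon step sizes, its prediction error is $O(T^{-2r/(2r+1)})$ uniformly over \eqref{class}, for every $r>0$ \cite[Theorem 2.4(2)]{YS}. For a given kernel the minimax rate may be much faster. One would like to know whether a better stochastic approximation scheme can always reach it, or whether the approach itself has a statistical cost.

To answer this we allow every recursion
\begin{equation}\label{rec}
s_1=0,\qquad s_{t+1}=F_t(x_t)s_t+G_t(x_t)y_t,\qquad \widehat h=Hs_{T+1}.
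\end{equation}
The state lies in any separable Banach space. The bounded linear maps $F_t(x)$, $G_t(x)$ and $H$ may be designed with full knowledge of $K,\rho_\X,r,\sigma$ and $T$. This covers \eqref{sgd} with any schedule, as well as averaging, momentum, regularization, mini-batch gradients, implicit steps, importance weights and preconditioning. Unrolling \eqref{rec} gives
\begin{equation}\label{tri}
\widehat h=\sum_{t=1}^TW_t(x_t,x_{t+1},\ldots,x_T)\,y_t .
\end{equation}
The only restriction, beyond linearity, is that the weight of a label does not depend on earlier inputs.

In finite dimension, averaged stochastic approximation is asymptotically efficient \cite{PJ}. For scalar kernels with eigenvalues of order $j^{-1/s}$, one pass attains the benchmark $T^{-2r/(2r+s)}$ of \cite{CDV} when $2r+s\geq1$ and $r\leq1$, but gives $T^{-2r}$ when $2r+s<1$ \cite{DB}. Last-iterate versions are in \cite{Li26}. Under further assumptions, the latter range has been attacked with several passes \cite{PRB}, with momentum \cite{ZLCF}, and with momentum and preconditioning together \cite{PM}. Kahal\'e \cite{Ka} shows that a regularized one-pass scheme matches ridge regression on each instance up to logarithms, for ridge parameters of order at least $1/T$. Rates for misspecified ridge regression with kernels $kI$ are in \cite{LMMG}. All these results concern particular algorithms. They leave open whether some linear recursion is optimal on each problem. Lower bounds for streaming regression with bounded memory \cite{SSV} concern a different resource, since the state in \eqref{rec} is unrestricted in size.

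Two lines of work are closest to our methods. Pathak, Wainwright and Xiao \cite{PWX} characterize the unrestricted minimax risk over an ellipsoid by the expected inverse of a random information matrix. In filtering with random observation matrices, averaged Riccati equations describe optimal linear filters and bound the Kalman error from above \cite{Costa,Sin}. Our main technical step is a dimension-free inequality between these two objects in the reverse direction.

Our contributions are as follows.
\begin{itemize}
\item We give an exact formula for the minimax risk of the class \eqref{tri}, and a non-asymptotic comparison with the unrestricted minimax risk. Both hold for every kernel and input distribution.
\item We find all possible pairs of convergence exponents. For every $r<1/2$ there is a fixed kernel on which every recursion \eqref{rec} is polynomially suboptimal.
\item We show that finite-dimensional outputs permit only strictly smaller gaps, although polynomial gaps still occur for scalar kernels.
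\item For noiseless data we prove an exponential separation, which persists in the well-specified case.
\end{itemize}

Section \ref{s2} states the results. Section \ref{s3} describes the example behind the separations and discusses their scope. Section \ref{s4} and the Appendix contain the proofs.

\section{Main Theoretical Results}\label{s2}

\subsection{Notation and Mathematical Preliminaries}

We write $[k]=\{1,\ldots,k\}$ and $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$, and use $\preceq$ for the operator order. Put $\bar r=\min\{r,1/2\}$ and $\LL_t=L^2(\X^{T-t},\rho_\X^{\otimes(T-t)};\LL)$. Constants in $\lesssim$ and $\asymp$ may depend on $r$, $\sigma$ and the exponents under discussion.

\begin{definition}\label{def}
A \emph{recursive linear estimator} is an estimator \eqref{tri} in which $x\mapsto W_t(x,\cdot)$ is a strongly measurable family of bounded operators $\Y\to\LL_t$ and
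\[
\|W\|_*^2:=\sum_{t=1}^T\be_x\|W_t(x,\cdot)\|_{\Y\to\LL_t}^2<\infty .
\]
\end{definition}

We always use jointly measurable versions of the summands. For $\sigma>0$, every measurable recursion \eqref{rec} of finite worst-case risk satisfies the definition. To see this, take $h^\dagger=0$ and $y=\pm\sigma\xi(x)$ for measurable unit vectors $\xi(x)$.

Fix $K,\rho_\X,r,\sigma$. With suprema over all laws satisfying \eqref{class}, define
\[
\SA_T=\inf_{\widehat h\text{ recursive linear}}\ \sup_\rho\be\|\widehat h-h^\dagger\|_{\rho_\X}^2,\qquad
\MM_T=\inf_{\widehat h\text{ measurable}}\ \sup_\rho\be\|\widehat h-h^\dagger\|_{\rho_\X}^2 .
\]
Both are nonincreasing in $T$, and $\MM_T\leq\SA_T$. Their exponents are
\[
a=\liminf_{T\to\infty}\frac{-\log\SA_T}{\log T},\qquad b=\liminf_{T\to\infty}\frac{-\log\MM_T}{\log T}.
\]

\subsection{The Minimax Risk of Stochastic Approximation}

Let $V\subset\operatorname{ran}L_K^r$ have an $\LL$-orthonormal basis $\varphi_1,\ldots,\varphi_m$, and identify $V$ with $\mathbb R^m$. Then $V\cap\mathcal B_r=\{\theta:\|\theta\|_J\leq1\}$ for a matrix $J\succ0$. Write the polar decomposition of $\theta\mapsto\sum_j\theta_j\varphi_j(x)$ as $U_x\Phi(x)$. Here $U_x$ is a partial isometry and $\Phi(x)\succeq0$ is an $m\times m$ matrix with $\be\,\Phi(x)^2=I$.

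\begin{definition}
A \emph{finite model} consists of such a space $V$, a matrix $\Omega\succ0$ with $\Tr(J\Omega)\leq1$, and measurable $m\times m$ matrices $\Gamma(x)$ with $\Tr\Gamma(x)\leq\sigma^2$ and $\Gamma(x)\succeq\delta I$ for some $\delta>0$. We associate with it
\begin{equation}\label{ric}
A_x=\Phi(x)\Gamma(x)^{-1}\Phi(x),\qquad \Sigma_0=\Omega,\qquad\Sigma_{t+1}=\be_x(\Sigma_t^{-1}+A_x)^{-1}.
\end{equation}
\end{definition}

\begin{theorem}\label{exact}
For all $r,\sigma>0$ and $T\geq1$, we have $\SA_T=\sup\Tr\Sigma_T$, where the supremum is over all finite models.
\end{theorem}

The proof, in Appendix \ref{A}, combines the filtering recursion with minimax duality in the manner of Pinsker \cite{Pin}.

\subsection{Comparison with the Minimax Risk}

The next theorem gives a number of samples with which stochastic approximation matches any estimator that uses $n$ samples.

\begin{theorem}\label{compare}
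There is an absolute constant $C$ with the following property. Let $r,\sigma>0$, let $n,N\geq1$ be integers, and put
\[
d=1+\frac n{\sigma^2}\min\{\SA_N,N^{-2\bar r}\}.
\]
Suppose that $N\geq Cn\,d^{1/2}$, or that $q=\dim\Y<\infty$ and $N\geq Cn\,(qd)^{1/3}$. Then
\[
\SA_T\leq C\,\MM_n\qquad\text{for all }T\geq CN\log(2d).
\]
\end{theorem}

For $r\geq1/2$ and $N\geq n$ we have $d\leq1+\sigma^{-2}$, so $T=O(n)$ samples suffice. For $r<1/2$ the factor $d^{1/2}$ can be a power of $n$. Our main result shows that this power is necessary.

\begin{theorem}\label{main}
Let $\sigma>0$. If $r\geq1/2$, then $a=b$. If $0<r<1/2$, a pair $(a,b)$ occurs for some $(\X,\Y,K,\rho_\X)$ if and only if
\begin{equation}\label{region}
\frac{2r}{2r+1}\leq a\leq1\qquad\text{and}\qquad a\leq b\leq\frac{3a}{2+\max\{a,2r\}}.
\end{equation}
For each point of the upper boundary with $a<1$, there is a single problem with $\SA_T\gtrsim T^{-a}$ and $\MM_T\lesssim T^{-b}$ for all $T\geq1$.
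\end{theorem}

For example, when $r=1/4$ the bound of \cite{YS} is $T^{-1/3}$. There is a kernel on which no recursion \eqref{rec} improves this rate, although $T^{-2/5}$ is attainable.

\begin{theorem}\label{finite}
Let $\sigma>0$ and $0<r<1/2$.
\begin{itemize}
\item[(1)] Suppose $\dim\Y<\infty$. If $a<2r$, then $b=a$. If $a\geq2r$, then $b\leq4a/(3+a)$.
\item[(2)] Let $0<b_0<1$ and suppose $a_0:=b_0(3+b_0)/4\geq2r$. There are a scalar kernel and an input distribution with $\SA_T\gtrsim T^{-a_0}$ and $\MM_T\lesssim T^{-b_0}$ for all $T\geq1$.
\end{itemize}
\end{theorem}

Since $4a/(3+a)<3a/(2+a)$ for $0<a<1$, finite-dimensional outputs reach the upper boundary in \eqref{region} only at $(1,1)$.

Training data produced by an accurate PDE solver are often modelled as noiseless. In that case no amount of smoothness prevents a separation.

\begin{theorem}\label{noiseless}
Let $\sigma=0$. There are a kernel and an input distribution such that, for every $r>0$ and $T\geq1$,
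\[
\MM_T\leq2^{2-T}\qquad\text{and}\qquad\SA_T\gtrsim T^{-2r}.
\]
\end{theorem}

\section{Discussion and an Example}\label{s3}

\subsection{A Target Determined by Two Samples}\label{block}

Let $k\geq2$ and $D\geq1$. Let $\Theta$ be the $\ell^2$ space indexed by pairs $(l,\mathbf w)$, where $l\in[D]$ and $\mathbf w$ is a finite word whose letters are edges of the complete graph on $[k]$. Write $\theta=\theta_0+\theta_1$, where $\theta_0\in\mathbb R^D$ is the part indexed by the empty word. Let $S_{ij}=S_{ji}$ be the isometry that appends the letter $\{i,j\}$. For $i\in[k]$ define $\Phi_i:\Theta\to\Theta^k$ by $(\Phi_i\theta)_i=0$ and
\[
(\Phi_i\theta)_j=2k^2S_{ij}^*\theta+\operatorname{sgn}(j-i)\,\theta\qquad(j\neq i).
\]
Let $\Omega_k$ be diagonal, with eigenvalue $(2D)^{-1}(k(k-1))^{-\ell}$ on words of length $\ell$. Then $\Tr\Omega_k=1$.

\begin{proposition}\label{graph}
For all $\theta,u\in\Theta$ and $\psi_1,\ldots,\psi_k\in\Theta^k$:
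\begin{itemize}
\item[(1)] $(\Phi_i\theta)_j-(\Phi_j\theta)_i=2\theta$ whenever $i<j$;
\item[(2)] $\sum_i\|\Phi_i\theta\|^2=8k^4\|\theta_1\|^2+k(k-1)\|\theta\|^2$ and $\|\Phi_i\theta\|^2\leq8k^4\|\theta_1\|^2+2k\|\theta\|^2$;
\item[(3)] $\sum_i\|u-\Phi_i^*\psi_i\|_{\Omega_k}^2\geq(k-16)\|u\|_{\Omega_k}^2$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{B}. In one observation, each level of $\theta$ is masked by the next level. Any two vertices share an edge, and on that edge the mask cancels exactly, as in (1). To use this, the weight of the second label must depend on the first input, which \eqref{tri} forbids. By (3), a recursive linear estimator removes only a fraction $O(1/k)$ of the prior variance per vertex observed.

Cancelling a nuisance term on pairs of observations is a familiar idea from higher-order influence functions \cite{RLTV}. Here the nuisance is part of the target, and the infinite chain of levels lets the same two observations recover all of it. The resulting operators $L_K$ are non-compact, as the framework of \cite{YS} allows.

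\subsection{Scope of the Results}

Our lower bounds for recursive estimators are Bayes bounds. They therefore also cover randomized schemes, and preconditioners computed from an independent unlabeled sample. They do not cover gains that depend on past training inputs, as in recursive least squares or AdaGrad. The faster estimators that we construct are linear in the labels, so Theorem \ref{main} measures the value of this dependence.

The region \eqref{region} is exact for general output spaces. For finite-dimensional outputs, Theorem \ref{finite} leaves a gap between the curves $a=3b/(4-b)$ and $a=b(3+b)/4$, which we do not close.

\section{Proof of the Main Theorems}\label{s4}

We first state five auxiliary results, proved in Appendix \ref{C}. The first is a form of the filtering argument in \cite{Costa,Sin}.

\begin{lemma}\label{filter}
Let $z_t=\Phi(x_t)\theta+\varepsilon_t$, where the $\Phi(x)$ are bounded operators between separable Hilbert spaces. Suppose $\be[\theta\otimes\theta]=\Omega$ is trace class. Suppose the pairs $(x_t,\varepsilon_t)$ are i.i.d.\ and independent of $\theta$, and that given $x_t$ the noise is centered with covariance $\Gamma(x_t)$. Define $\R$ by
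\[
\|u\|_{\R(\Sigma)}^2=\be_x\inf_\psi\big\{\|u-\Phi(x)^*\psi\|_\Sigma^2+\|\psi\|_{\Gamma(x)}^2\big\}.
\]
\begin{itemize}
\item[(1)] Every statistic $\ell=\sum_t\langle\psi_t(x_t,\ldots,x_T),z_t\rangle$ satisfies $\be(\langle u,\theta\rangle-\ell)^2\geq\|u\|_{\R^T(\Omega)}^2$. If the $z_t$ are bounded, so does every bounded linear functional of a recursive linear estimator with labels $z_t$.
\item[(2)] If $\R(\Omega)\succeq(1-\epsilon)\Omega$ with $0\leq\epsilon\leq1$, then $\R^T(\Omega)\succeq(1-T\epsilon)\Omega$.
\item[(3)] In a finite model, $\R^T(\Omega)=\Sigma_T$. The error of the recursion
\begin{equation}\label{opt}
\widehat\theta_0=0,\qquad\widehat\theta_t=\widehat\theta_{t-1}+\Sigma_{t-1}\Phi\,(\Phi\Sigma_{t-1}\Phi+\Gamma)^{-1}(z_t-\Phi\widehat\theta_{t-1}),
\end{equation}
with $\Phi$ and $\Gamma$ evaluated at $x_t$, has second moment $\Sigma_t$.
\end{itemize}
\end{lemma}

The next bound is, up to its constant, the lower bound of \cite{PWX}. We include a short proof.

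\begin{lemma}\label{vt}
In every finite model, $\MM_n\geq\pi^{-2}\,\be\Tr\big(\Omega^{-1}+\sum_{i\leq n}A_{x_i}\big)^{-1}$. If $\operatorname{rank}\Phi(x)\leq q$ for all $x$, then also $\MM_n\geq\pi^{-2}\Tr(\Omega^{-1}+2qn\sigma^{-2}I)^{-1}$.
\end{lemma}

\begin{lemma}\label{local}
In a finite model, put $v(x)=\Tr(\Phi(x)\Sigma_N\Phi(x))$. For every measurable $E\subset\X$,
\[
\int_Ev\,\mathrm d\rho_\X\leq6N^{-2\bar r}+2\sigma^2\rho_\X(E).
\]
\end{lemma}

Recall the parallel sum \cite{AD}, defined by $\|u\|_{A:M}^2=\min_\delta\{\|u-\delta\|_A^2+\|\delta\|_M^2\}$. It is monotone in both arguments and jointly homogeneous. For $M\succ0$ it equals $M-M(M+A)^{-1}M$.

\begin{lemma}\label{growth}
In a finite model the following hold.
\begin{itemize}
\item[(1)] $\Sigma_{t+1}^{-1}\succeq\Sigma_t^{-1}+\be(A_x:\Sigma_t^{-1})$.
\item[(2)] Suppose $0\preceq A_x'\preceq A_x$ and $A_x'\preceq w\Sigma_N^{-1}$ for all $x$. There is $M\succeq\Sigma_N^{-1}$ such that $\be(A_x':M)\preceq M/N$, and $\Sigma_T\preceq M^{-1}$ for all $T\geq N(2+\lceil\log_2(1+w)\rceil)$.
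\end{itemize}
\end{lemma}

The key inequality is the following. When $p=0$, Jensen's inequality would give the conclusion for $N$ of order $n(1+w)$. We need only $n\sqrt{1+w}$.

\begin{proposition}\label{key}
Let $B,B_1,\ldots,B_n$ be i.i.d.\ positive semidefinite matrices of rank at most $q$. Suppose $\be[B(I+B)^{-1}]\preceq I/N$ for a real number $N>0$, and put $p=\bp(\|B\|>w)$. If $N\geq16n\sqrt{1+w}$ and $N\geq128qn^2p$, then
\[
\be\Big(I+\sum_{i=1}^nB_i\Big)^{-1}\succeq\frac1{36}I .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{compare}]
Fix a finite model. Put $\Sigma=\Sigma_N\preceq\Omega$ and let $v$ be as in Lemma \ref{local}. By Theorem \ref{exact}, $\be v=\Tr\Sigma\leq\SA_N$. Markov's inequality, together with Lemma \ref{local} for $E=\{v>\tau\sigma^2\}$, gives
\begin{equation}\label{tail}
\rho_\X(v>\tau\sigma^2)\leq\frac{12\min\{\SA_N,N^{-2\bar r}\}}{\tau\sigma^2}\leq\frac{12d}{n\tau}\qquad(\tau\geq4).
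\end{equation}
In particular, $E_0=\{v>24d\sigma^2\}$ has measure at most $1/(2n)$. Define
\[
w(x)=\max\{1,v(x)/\sigma^2\},\qquad\Gamma'=\Gamma+\frac{\Phi\Sigma\Phi}{w(x)},\qquad A_x'=\mathbf 1_{x\notin E_0}\,\Phi\,\Gamma'^{-1}\Phi .
\]
Then $\Tr\Gamma'\leq2\sigma^2$, $A_x'\preceq A_x$ and $A_x'\preceq w(x)\Sigma^{-1}$. Let $M$ be given by Lemma \ref{growth}(2) with $w=24d$. For the stated values of $T$ we have $\Sigma_T\preceq M^{-1}$.

Let $\bp'$ and $\be'$ refer to inputs conditioned to avoid $E_0$, and put $B=M^{-1/2}A_x'M^{-1/2}$. Since $B(I+B)^{-1}=M^{-1/2}(A_x':M)M^{-1/2}$, we get $\be'[B(I+B)^{-1}]\preceq2I/N$. Also $\|B\|\leq w(x)\leq24d$, and \eqref{tail} gives $\bp'(\|B\|>w)\leq24d/(nw)$ for $w\geq4$.

Apply Proposition \ref{key} with $N/2$ in place of $N$. Under the first hypothesis take $w=24d$, so that $p=0$. Under the second take $w=4(qd)^{2/3}$, so that $qn^2p\leq6n(qd)^{1/3}$. For large $C$, both cases give
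\[
\be'\Big(M+\sum_{i\leq n}A_{x_i}'\Big)^{-1}\succeq\frac1{36}M^{-1}.
\]
The triple $(V,\Sigma,\Gamma'/2)$ is a finite model, and all $n$ inputs avoid $E_0$ with probability at least $1/2$. By Lemma \ref{vt} and $\Sigma^{-1}\preceq M$,
\[
\MM_n\geq\frac1{2\pi^2}\be'\Tr\Big(\Sigma^{-1}+2\sum_{i\leq n}A_{x_i}'\Big)^{-1}\geq\frac{\Tr M^{-1}}{144\pi^2}\geq\frac{\Tr\Sigma_T}{144\pi^2}.
\]
Taking the supremum over finite models completes the proof.
\end{proof}

Our examples are assembled from blocks with finite input sets and uniformly bounded kernels. The \emph{product} of countably many blocks has the product input space and measure, the orthogonal sum of the output spaces, and the block-diagonal kernel. This kernel is bounded. It is Mercer because each element of its RKHS is a uniform limit of functions of finitely many coordinates.

It suffices to bound the kernels by a constant. Dividing by that constant shrinks $\mathcal B_r$ by a fixed factor. This preserves upper bounds, and it changes our lower bounds only by replacing $\Omega$ with a fixed multiple.

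\begin{proof}[Proof of Theorem \ref{main}]
\emph{Necessity.} Clearly $a\leq b$. Lemma \ref{vt} with $\dim V=1$ gives $b\leq1$, and the result of \cite{YS} quoted after \eqref{sgd} gives $a\geq2r/(2r+1)$.

Take $0<a'<a$ and $0<b'<b$, and put $\mu=\max\{a',2\bar r\}\leq1$. Choose $n=\lfloor cN^{(2+\mu)/3}\rfloor$ with $c\leq1$. Then $d=O(N^{2(1-\mu)/3})$, so Theorem \ref{compare} applies for small $c$ and large $N$. It gives $\SA_T=O(N^{-b'(2+\mu)/3})$ with $T=O(N\log N)$. Letting $a'\uparrow a$ and $b'\uparrow b$ yields
\[
3a\geq b\,(2+\max\{a,2\bar r\}).
\]
This proves \eqref{region} for $r<1/2$ and $a=b$ for $r\geq1/2$.

\emph{The extremal kernel.} Now let $r<1/2$, prescribe $a\in[2r/(2r+1),1)$, and put $\mu=\max\{a,2r\}$ and $b=3a/(2+\mu)<1$. For $N=2,4,8,\ldots$, use Subsection \ref{block} with
\[
k=1+\lfloor N^{(1-\mu)/3}\rfloor,\qquad D=\lceil N^{1-a}\rceil .
\]
Block $N$ has input set $[D]\sqcup[N]$, each part carrying mass $1/2$ uniformly, and output space $\mathbb R\oplus\Theta^k$. For $\theta\in\Theta$ put
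\[
h_\theta(l)=\sqrt{2DN^{-a}}\,\theta_{0,l}\in\mathbb R\quad(l\in[D]),\qquad
h_\theta(i)=k^{-1/2}\Phi_i\theta\in\Theta^k\quad(i\in[N],\ i\leq k),
\]
and $h_\theta(i)=0$ for $i>k$. By Proposition \ref{graph}(2),
\[
\|h_\theta\|_{\rho_\X}^2=e_0\|\theta_0\|^2+e_1\|\theta_1\|^2,\qquad e_0\asymp N^{-a},\quad e_1\asymp k^3/N\asymp N^{-\mu}.
\]
Define the RKHS of the block by
\begin{equation}\label{norm}
\|h_\theta\|_K^2=e_0^{1-1/(2r)}\|\theta_0\|^2+e_1^{1-1/(2r)}\|\theta_1\|^2 .
\end{equation}
Then $L_K$ has eigenvalues $e_0^{1/(2r)}$ and $e_1^{1/(2r)}$ on the two components, and $\mathcal B_r=\{h_\theta:\|\theta\|\leq1\}$. Moreover
\[
\sup_x\|h_\theta(x)\|^2\lesssim(N^{1-2a}+1)\|\theta_0\|^2+N^{1-\mu}\|\theta_1\|^2\lesssim\|h_\theta\|_K^2,
\]
because $1-a\leq a/(2r)$, $r<1/2$ and $\mu\geq2r$. The kernels are thus uniformly bounded, and we take the product of the blocks.

\emph{Lower bound for $\SA_T$.} Let the target lie in block $N$. Let $\theta$ be a basis vector, drawn with probability equal to its eigenvalue under $\Omega_k$, so that $\be[\theta\otimes\theta]=\Omega_k$. Add noise $\pm\sigma$ to the real output of this block on the inputs $[D]$, and no other noise.

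We bound $\|u\|_{\Omega_k}^2-\|u\|_{\R(\Omega_k)}^2$. By Proposition \ref{graph}(3), the vertices contribute at most $8\|u\|_{\Omega_k}^2/N$. At an input $l\in[D]$, the infimum defining $\R$ is at least
\[
\|u\|_{\Omega_k}^2+\inf_{\psi\in\mathbb R}\Big\{\sigma^2\psi^2-\frac{\sqrt{2DN^{-a}}}{D}\,u_{0,l}\,\psi\Big\}
=\|u\|_{\Omega_k}^2-\frac{N^{-a}}{\sigma^2}\cdot\frac{u_{0,l}^2}{2D}.
\]
Each such input has mass $1/(2D)$ and $D\geq N^{1-a}$, so together they contribute at most $\|u\|_{\Omega_k}^2/(2\sigma^2N)$. Hence $\R(\Omega_k)\succeq(1-c/N)\Omega_k$ with $c=8+1/(2\sigma^2)$.

Choose $N\in[2cT,4cT)$. Lemma \ref{filter}(2) gives $\R^T(\Omega_k)\succeq\Omega_k/2$. The numbers $\sqrt{e_0}\,\theta_{0,l}$ are coefficients of $h_\theta$ in an orthonormal system. Bessel's inequality and Lemma \ref{filter}(1) therefore give $\SA_T\geq e_0/4\gtrsim T^{-a}$.

\emph{Upper bound for $\MM_T$.} For block $N$, consider a group of $n_N=\lceil2N/k\rceil\asymp N^{(2+\mu)/3}$ samples. Call it successful if exactly two of its inputs are vertices in $[k]$ and these two are distinct. The success probability $p_N$ is bounded below by an absolute constant. On success, with vertices $i<j$ and respective labels $y,y'$, set
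\[
\widehat\theta=\frac{\sqrt k}{2p_N}(y_j-y_i'),
\]
where the subscripts select components in $\Theta^k$. Otherwise set $\widehat\theta=0$. By Proposition \ref{graph}(1), $\widehat\theta$ is unbiased. Given either of the two samples, the vertex of the other is uniform among the remaining $k-1$. So the selected noise component has second moment at most $\sigma^2/(k-1)$, and $\be\|\widehat\theta\|^2\leq(1+\sigma^2)/p_N$.

Average $\lfloor T/n_N\rfloor$ disjoint groups when $n_N\leq T$, and estimate the other blocks by zero. Since $e_0,e_1\lesssim N^{-a}\asymp n_N^{-b}$,
\[
\MM_T\lesssim\sum_{n_N\leq T}\frac{n_N^{1-b}}T+\sup_{n_N>T}n_N^{-b}\lesssim T^{-b}.
\]
The upper boundary in \eqref{region} is strictly increasing in $a$. By the necessity part, the exponents of this problem are therefore exactly $(a,b)$.

\emph{The remaining pairs.} Let $b\in[2r/(2r+1),1]$. Take scalar blocks with uniform inputs on $[D]$, $D=\lceil N^{1-b}\rceil$, and $h_\theta(l)=\sqrt{DN^{-b}}\,\theta_{0,l}$. Use the norm \eqref{norm} with $e_0=N^{-b}$ and no component $\theta_1$. The kernels are uniformly bounded as before. Lemma \ref{vt} with $q=1$, $\Omega=N^{-b}I/D$ and $N\asymp T$ gives $\MM_T\gtrsim T^{-b}$ for their product.

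In each block with $N\leq T$, estimate $h(l)$ by $(D/T)\sum_t\mathbf 1_{x_t=l}\,y_t$, and estimate the other blocks by zero. This estimator is recursive linear, and its risk in each estimated block is at most $D(1+\sigma^2)/T$. Hence $\SA_T\lesssim T^{-b}\log(2T)$, and the exponents are $(b,b)$.

Finally, let $(a,b)$ satisfy \eqref{region} with $a<1$. Take the product of this last problem with the extremal problem for $a$. The upper bounds add, and the proofs of the lower bounds are unaffected by extra factors. The product has exponents $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
(1) Repeat the necessity argument with $n=\lfloor cN^{(3+\mu)/4}\rfloor$ and the second hypothesis of Theorem \ref{compare}. This gives $4a\geq b(3+\max\{a,2r\})$, which is the claim for $a\geq2r$.

Next fix a finite model, and put $\Sigma=\Sigma_N$, $E=\{v>4\sigma^2\}$ and $Q=\be[\mathbf 1_{x\notin E}\Phi(x)^2]\preceq I$. Lemma \ref{local} gives $\Tr((I-Q)\Sigma)=\int_Ev\,\mathrm d\rho_\X\leq12N^{-2r}$. For $x\notin E$,
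\[
A_x:\Sigma^{-1}=\Phi(\Gamma+\Phi\Sigma\Phi)^{-1}\Phi\succeq\Phi^2/(5\sigma^2).
\]
By Lemma \ref{growth}(1), $\Sigma_{2N}^{-1}\succeq\Sigma^{-1}+cQ$ with $c=N/(5\sigma^2)$. With the increasing function $f(t)=t/(1+ct)$ and $q=\dim\Y$, Lemma \ref{vt} yields
\[
\Tr(Q\Sigma_{2N})\leq\Tr f(\Sigma^{1/2}Q\Sigma^{1/2})\leq\Tr f(\Sigma)=\Tr(\Sigma^{-1}+cI)^{-1}\leq10\pi^2q\,\MM_N .
\]
Thus $\SA_{2N}\leq12N^{-2r}+10\pi^2q\,\MM_N$. It follows that $a\geq\min\{2r,b\}$, so $a<2r$ forces $a=b$.

(2) For each sufficiently large power of two $N$, let $D=\lceil N^{(1-b_0)/2}\rceil$. Block $N$ has inputs $0$ and $(l,\pm)$ for $l\in[D]$, each of mass $1/N$. Here we take the disjoint union of the blocks with the discrete topology. The remaining mass is placed on one point where the kernel vanishes. For $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^D$ put
\[
h_\theta(0)=N^{(1-a_0)/2}\theta_0,\qquad h_\theta(l,\pm)=D\theta_{1,l}\pm\theta_0=:\langle\phi_{l\pm},\theta\rangle .
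\]
Then $\|h_\theta\|_{\rho_\X}^2=e_0\theta_0^2+e_1\|\theta_1\|^2$ with $e_0\asymp N^{-a_0}$ and $e_1\asymp N^{-b_0}$. Use the norm \eqref{norm}. Since $b_0\geq a_0\geq2r$, we have $\sup|h_\theta|^2\leq N\|h_\theta\|_{\rho_\X}^2\lesssim\|h_\theta\|_K^2$.

Take no noise and $\Omega=\operatorname{diag}(1/2,I/(2D))$, realized by a random basis vector. For real numbers $\psi_{l\pm}$,
\[
\Big\|\sum\psi_{l\pm}\phi_{l\pm}\Big\|_\Omega^2\leq2D\sum\psi_{l\pm}^2\leq4\sum\|\psi_{l\pm}\phi_{l\pm}\|_\Omega^2 .
\]
Expanding squares gives $\sum\|u-\psi_{l\pm}\phi_{l\pm}\|_\Omega^2\geq(2D-4)\|u\|_\Omega^2$. Allowing for the input $0$, we get $\R(\Omega)\succeq(1-5/N)\Omega$. Lemma \ref{filter} with $10T\leq N\lesssim T$ gives $\SA_T\geq e_0/4\gtrsim T^{-a_0}$.

For the upper bound put $n_N=N/\sqrt D$, so that $e_0\asymp n_N^{-b_0}$. If $n_N\leq T$, use the unbiased U-statistic
\[
\widehat\theta_0=\frac{N^2}{2DT(T-1)}\sum_{s\neq t}\sum_l\mathbf 1\{x_s=(l,+),\,x_t=(l,-)\}\,(y_s-y_t).
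\]
On the indicated event, $y_s-y_t$ is $2\theta_0$ plus noise. The inner sum over $l$ has second moment $O(D/N^2)$, and its conditional means given either sample have second moment $O(D/N^3)$. Hence
\[
\operatorname{Var}\widehat\theta_0\lesssim\frac N{DT}+\frac{N^2}{DT^2}\lesssim\frac{n_N}T .
\]
If $N\leq T$, also use $\widehat\theta_{1,l}=\frac N{2DT}\sum_t\mathbf 1\{x_t\in\{(l,+),(l,-)\}\}\,y_t$. This is unbiased, and $e_1\be\|\widehat\theta_1-\theta_1\|^2\lesssim D^2/T$. Estimate all other parameters by zero. The total risk is at most of order
\[
\sum_{n_N\leq T}\frac{n_N^{1-b_0}}T+\sum_{N\leq T}\frac{N^{1-b_0}}T+T^{-b_0}\lesssim T^{-b_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{noiseless}]
For $k=4,8,16,\ldots$, take $D=1$ and uniform inputs on $\{0,\ldots,k\}$. With output space $\mathbb R\oplus\Theta^k$, put
\[
h_\theta(0)=\theta_0/\sqrt2,\qquad h_\theta(i)=\Phi_i\theta/(4k^2),\qquad\|h_\theta\|_K=\|\theta\| .
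\]
By Proposition \ref{graph}(2), the kernel is bounded by one and $\|h_\theta\|_{\rho_\X}^2=\lambda_k\|\theta\|^2$ with $\lambda_k\asymp1/k$. Within the block, $\mathcal B_r$ is thus the $\LL$-ball of radius $\lambda_k^r$. Take the product of the blocks.

By Proposition \ref{graph}(1), block $k$ is recovered exactly once two distinct vertices have appeared. This fails with probability at most $k(2/(k+1))^T\leq2^{2-T}$. Estimating the block by zero on failure gives $\MM_T\leq2^{2-T}$.

By Proposition \ref{graph}(3), $\R(\Omega_k)\succeq(1-17/(k+1))\Omega_k$. As there is no noise, the same holds for every multiple of $\Omega_k$. Scale the prior to the boundary of $\mathcal B_r$ and choose $k\in[34T,68T)$. Lemma \ref{filter} gives $\SA_T\geq\lambda_k^{2r}/2\gtrsim T^{-2r}$. Its first assertion needs no integrability of the weights, so this bound also holds for every recursion \eqref{rec}.
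\end{proof}

\appendix
\section*{Appendix}

We repeatedly use the following experiment attached to a finite model. Write $J^{1/2}\Omega J^{1/2}=\sum_j\omega_ju_j\otimes u_j$ with orthonormal $u_j$, and set
\begin{equation}\label{prior}
\theta=J^{-1/2}\sum_j\sqrt{\omega_j}\,\xi_ju_j,\qquad z=\Phi(x)\theta+\varepsilon,\qquad y=U_xz. \tag{$*$}
\end{equation}
The $\xi_j\in[-1,1]$ are independent, and $\varepsilon$ is Gaussian with mean zero and covariance $\Gamma(x)$ given $x$. Since $\sum_j\omega_j\leq1$, the law of $(x,y)$ given $\theta$ satisfies \eqref{class}. Unless stated otherwise the $\xi_j$ are random signs, so that $\be[\theta\otimes\theta]=\Omega$.

\section{Proof of Theorem \ref{exact}}\label{A}

Apply a recursive linear estimator in the experiment \eqref{prior} and project it onto $V$. Lemma \ref{filter} shows that its Bayes risk is at least $\Tr\Sigma_T$. Thus $\SA_T\geq s_*:=\sup\Tr\Sigma_T$.

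For the converse, write $\beta(W,h)=\be\|\sum_tW_th(x_t)-h\|_{\rho_\X}^2$. The noise terms are orthogonal to each other and to all square-integrable functions of the inputs. So the risk under \eqref{class} is at most $\beta(W,h^\dagger)+\sigma^2\|W\|_*^2$.

First fix $V$. Consider recursive linear estimators of $\theta$ from labels $z\in\mathbb R^m$ whose noiseless risk is finite for every $\theta$, and write that risk as $\|\theta\|_{C_0}^2$. Put $C_t(x)=\be[W_t^*W_t\mid x_t=x]$. The Bayes risk is
\[
R(W;\Omega,\Gamma)=\Tr(C_0\Omega)+\sum_t\be\Tr(C_t(x)\Gamma(x)).
\]
The set of pairs $\Omega\succeq0$, $\Gamma\succeq0$ with $\Tr(J\Omega)\leq1$ and $\Tr\Gamma\leq\sigma^2$ is convex. It is compact when $\Gamma$ carries the weak-$*$ topology of $L^\infty$. The function $R$ is affine and continuous on this set, and convex in $W$. By the minimax theorem \cite{Fan}, $\inf_W\max R=\max\inf_WR$.

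Mixing any such pair with weight $\epsilon$ of a fixed finite model gives a finite model. The recursion \eqref{opt} for that model is one of the estimators considered, since its Bayes risk is finite and $\Omega,\Gamma$ are bounded below. As $R\geq0$, we obtain $(1-\epsilon)\inf_WR\leq s_*$ for the original pair. Hence $\inf_W\max R\leq s_*$. Also
\[
\max_{\Omega,\Gamma}R=\max_{\|\theta\|_J\leq1}\|\theta\|_{C_0}^2+\sigma^2\sum_t\be\|C_t(x)\| .
\]
Let $(g_j)$ be an orthonormal basis of $(\ker L_K)^\perp$ and $V_m=L_K^r\operatorname{span}\{g_j:j\leq m\}$. Substituting $z=U_x^*y$, we obtain recursive linear estimators $W^m$ with
\begin{equation}\label{approx}
\beta(W^m,h)+\sigma^2\|W^m\|_*^2\leq s_*+1/m\qquad\text{for all }h\in V_m\cap\mathcal B_r .
\end{equation}

The space normed by $\|\cdot\|_*$ is the dual of a finite sum of $L^2(\rho_\X)$ spaces of trace-class operators. The bounded sequence $(W^m)$ therefore has a weak-$*$ cluster point $W$. We have
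\[
\beta(W,h)=\sup_Z\Big\{2\be\Big\langle\sum_tW_th(x_t)-h,Z\Big\rangle-\be\|Z\|^2\Big\},
\]
where $Z$ ranges over bounded $\LL$-valued functions of the inputs. For fixed $Z$, the $t$-th term pairs $W_t$ with the square-integrable rank-one field $x_t\mapsto h(x_t)\otimes\be[Z\mid x_t,\ldots,x_T]$. It is thus weak-$*$ continuous in $W$ and continuous in $h\in\LL$. So $\beta$ is lower semicontinuous in each argument.

Pass to the limit in \eqref{approx}, and use that $\bigcup_m(V_m\cap\mathcal B_r)$ is dense in $\mathcal B_r$. This gives $\beta(W,h)+\sigma^2\|W\|_*^2\leq s_*$ for all $h\in\mathcal B_r$, and hence $\SA_T\leq s_*$.\qed

\section{Proof of Proposition \ref{graph}}\label{B}

Part (1) is immediate. Part (2) follows from $\sum_{i<j}\|S_{ij}^*\theta\|^2=\|\theta_1\|^2$ and the parallelogram identity.

For (3), all norms are $\|\cdot\|_{\Omega_k}$. The ranges of the $S_{ij}$ are mutually orthogonal, and $\|2k^2S_{ij}u\|=\gamma\|u\|$ with $\gamma=2k^2/\sqrt{k(k-1)}\geq2k$. Put $t_i^2=\sum_{j\neq i}\|\psi_{ij}\|^2$. Since
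\[
\Phi_i^*\psi_i=\sum_{j\neq i}\big(2k^2S_{ij}+\operatorname{sgn}(j-i)I\big)\psi_{ij},
\]
the triangle and Cauchy--Schwarz inequalities give
\[
\|\Phi_i^*\psi_i\|\geq(\gamma-\sqrt k)\,t_i\geq\frac\gamma2t_i,\qquad
\Big\|\sum_i\Phi_i^*\psi_i\Big\|\leq(\sqrt2\gamma+k)\Big(\sum_it_i^2\Big)^{1/2}\leq2\gamma\Big(\sum_it_i^2\Big)^{1/2}.
\]
With $s^2=\sum_i\|\Phi_i^*\psi_i\|^2$, it follows that $\|\sum_i\Phi_i^*\psi_i\|\leq4s$. Therefore
\[
\sum_i\|u-\Phi_i^*\psi_i\|^2\geq k\|u\|^2-8s\|u\|+s^2\geq(k-16)\|u\|^2 ,
\]
which proves (3).\qed

\section{Proofs in Section \ref{s4}}\label{C}

\begin{proof}[Proof of Lemma \ref{filter}]
(1) We use induction on $T$, the case $T=0$ being trivial. Condition on $x_T$. Then $\psi=\psi_T(x_T)$ is fixed, and
\[
\langle u,\theta\rangle-\ell=\big(\langle u-\Phi(x_T)^*\psi,\theta\rangle-\ell'\big)-\langle\psi,\varepsilon_T\rangle,
\]
where $\ell'$ is a statistic of the same form in the first $T-1$ samples. The last term is centered and independent of the bracket. So the conditional second moment is at least
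\[
\|u-\Phi(x_T)^*\psi\|_{\R^{T-1}(\Omega)}^2+\|\psi\|_{\Gamma(x_T)}^2 .
\]
Taking the infimum over $\psi$ and the expectation over $x_T$ completes the induction.

For an estimator as in Definition \ref{def}, first replace $W_t$ by $W_t\Pi$, where $\Pi$ is a finite-rank projection. Its linear functionals then have the stated form. For bounded labels, let $\Pi\uparrow I$ and use dominated convergence.

(2) The map $\R$ is monotone, and $\R(c\Sigma)\succeq c\R(\Sigma)$ for $0\leq c\leq1$. Hence $\R^T(\Omega)\succeq(1-\epsilon)^T\Omega$.

(3) The minimizer is $\psi=(\Phi\Sigma\Phi+\Gamma)^{-1}\Phi\Sigma u$. By the Woodbury identity, the minimum is $\langle u,(\Sigma^{-1}+A_x)^{-1}u\rangle$. The recursion \eqref{opt} uses this minimizer at every step, so equality holds in the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{vt}]
In \eqref{prior}, give the $\xi_j$ the density $\cos^2(\pi t/2)$ on $[-1,1]$. The prior of $\theta$ has Fisher information $\pi^2\Omega^{-1}$. Given the inputs, the data $(z_i)$ have Fisher information $\sum_iA_{x_i}$. The van Trees inequality \cite{VT} bounds the error matrix of any estimator from below by the inverse of the sum of these two matrices. Projecting onto $V$, taking traces and averaging over the inputs gives the first bound.

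For the second, choose $\Gamma(x)=\frac{\sigma^2}{2q}\Pi_x+\frac{\sigma^2}{2m}I$, where $\Pi_x$ projects onto the range of $\Phi(x)$. Then $\be A_x\preceq2q\sigma^{-2}I$, and Jensen's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
In the experiment \eqref{prior}, run \eqref{sgd} with $\eta_t=\mathbf 1_E(x_t)$. Put $f=\mathbf 1_{[1/N,1]}(L_K)h^\dagger$, so that $\|f\|_K^2\leq N^{1-2\bar r}$ and $\|f-h^\dagger\|_{\rho_\X}^2\leq N^{-2\bar r}$. Since $\|K(x,x)\|\leq1$, expanding the square gives the classical energy inequality for least mean squares \cite{HSK}:
\[
\|h_{t+1}-f\|_K^2\leq\|h_t-f\|_K^2+\mathbf 1_E(x_t)\big(\|y_t-f(x_t)\|_\Y^2-\|h_t(x_t)-f(x_t)\|_\Y^2\big).
\]
Sum over $t\leq N$ and put $\bar h=N^{-1}\sum_{t\leq N}h_t$. By convexity, $\be\|\mathbf 1_E(\bar h-f)\|_{\rho_\X}^2\leq2N^{-2\bar r}+\sigma^2\rho_\X(E)$. Hence
\[
\be\|\mathbf 1_E(\bar h-h^\dagger)\|_{\rho_\X}^2\leq6N^{-2\bar r}+2\sigma^2\rho_\X(E).
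\]
Project $\mathbf 1_E\bar h$ orthogonally onto $\mathbf 1_EV$ and lift the result linearly to $V$. This does not increase the displayed error. By Lemma \ref{filter}, the error of the resulting estimator is at least $\Tr(\be[\mathbf 1_E\Phi^2]\,\Sigma_N)=\int_Ev\,\mathrm d\rho_\X$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
(1) Write $M_t=\Sigma_t^{-1}$ and $Z=M_t^{-1/2}\be(A_x:M_t)M_t^{-1/2}$. Then $0\preceq Z\prec I$, and \eqref{ric} gives
\[
M_{t+1}=M_t^{1/2}(I-Z)^{-1}M_t^{1/2}\succeq M_t^{1/2}(I+Z)M_t^{1/2}.
\]

(2) The map $M\mapsto M_N+N\be(A_x':M)$ is monotone and continuous, and it is bounded by $(1+Nw)M_N$. Its iterates from $M_N$ increase to a fixed point
\[
M=M_N+\Delta,\qquad\Delta=N\be(A_x':M)\preceq N\be A_x' .
\]
This is a self-consistent equation of Marchenko--Pastur type, and it gives $\be(A_x':M)\preceq M/N$.

For $t\geq N$ we have $A_x:M_t\succeq A_x':(A_x'/w)=A_x'/(1+w)$. By (1), $M_{2N}\succeq M_N+\Delta/(1+w)$. Now suppose $M_t\succeq M_N+c\Delta$ with $c\leq1$. Then $M_t\succeq cM$, so $A_x:M_t\succeq c(A_x':M)$, and
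\[
M_{t+1}\succeq M_N+c(1+1/N)\Delta .
\]
Thus $c$ at least doubles every $N$ steps until it reaches one. From then on $M_t\succeq M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Call $B_i$ heavy if $\|B_i\|>w$, and light otherwise. If $p>1/2$, call every $B_i$ heavy instead. In both cases the probability of being heavy is at most $2p$. Let $H$ be the sum of the heavy matrices.

Keep each light matrix, and replace each heavy one by a fresh draw from the law of $B$ conditioned to be light (by zero if $p>1/2$). This gives i.i.d.\ matrices $B_i'$, independent of the heavy matrices and their positions, such that
\[
\sum_iB_i\preceq H+\sum_iB_i',\qquad B_i'\preceq wI,\qquad\be[B_i'(I+B_i')^{-1}]\preceq\frac2NI,\qquad\be B_i'\preceq\frac{2(1+w)}NI .
\]
Fix a unit vector $u$. We construct a random vector $\zeta$ with
\begin{equation}\label{test}
\be\langle u,\zeta\rangle\geq\frac12,\qquad\be\Big[\|\zeta\|^2+\|\zeta\|_H^2+\sum_i\|\zeta\|_{B_i'}^2\Big]\leq9 .
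\end{equation}
The Cauchy--Schwarz inequality then gives $1/4\leq9\,\be\langle u,(I+\sum_iB_i)^{-1}u\rangle$, which is the claim.

\emph{Light matrices.} Put $\delta_i=B_i'(I+B_i')^{-1}u$. Then
\[
\be\|\delta_i\|^2+\be\|u-\delta_i\|_{B_i'}^2=\be\langle u,B_i'(I+B_i')^{-1}u\rangle\leq2/N .
\]
Let $\tilde\delta_i=\delta_i-\be\delta_i$, $\xi=u-\sum_j\tilde\delta_j$ and $\xi_i=\xi+\tilde\delta_i$. Then $\be\xi=u$, and both $\be\|\xi\|^2$ and $\be\|\xi_i\|^2$ are at most $1+2n/N\leq2$. The vector $\xi-(u-\delta_i)=\be\delta_i-\sum_{j\neq i}\tilde\delta_j$ is independent of $B_i'$ and has second moment at most $2n/N$. Therefore
\begin{equation}\label{light}
\sum_i\be\|\xi\|_{B_i'}^2\leq\frac{4n}N+\frac{8(1+w)n^2}{N^2}\leq\frac12 .
\end{equation}

\emph{Heavy matrices.} Put $D_i=B_i(I+B_i)^{-1}$ if $B_i$ is heavy, and $D_i=0$ otherwise. Then
\[
\be\sum_{i\neq j}\Tr(D_iD_j)\leq n^2\,\|\be D_1\|\,\Tr\be D_1\leq\frac{2qn^2p}N\leq\frac1{64}.
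\]
So the event $\mathcal G=\{\sum_{i\neq j}\Tr(D_iD_j)\leq1/16\}$ has probability at least $3/4$. On $\mathcal G$, the block matrix $(D_i^{1/2}D_j^{1/2})_{i,j}$ has diagonal blocks of norm at most one and off-diagonal part of Frobenius norm at most $1/4$. Hence $\sum_iD_i\preceq\frac54I$.

Let $P_i\preceq2D_i$ be the spectral projection of $D_i$ for $[1/2,1]$, and choose an orthonormal basis of each range. On $\mathcal G$ we have $\sum_{i\neq j}\Tr(P_iP_j)\leq1/4$, so the Gram matrix of all these basis vectors is at least $I/2$. The projection $P$ onto their span therefore satisfies $P\preceq2\sum_iP_i\preceq4\sum_iD_i$. Set $P=0$ outside $\mathcal G$. Then $\be P\preceq(4n/N)I\preceq I/4$.

\emph{The test vector.} Let $\zeta=\mathbf 1_{\mathcal G}(I-P)\xi$. By independence, $\be\langle u,\zeta\rangle\geq3/4-1/4$. Since $P_i\zeta=0$, and a heavy $B_i$ is at most $2D_i$ on $\ker P_i$,
\[
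\be\big[\|\zeta\|^2+\|\zeta\|_H^2\big]\leq\tfrac72\,\be\|\xi\|^2\leq7 .
\]
The objects $P$, $\xi_i$ and $B_i'$ are independent, and $\tilde\delta_i$ is independent of $P$. Thus
\[
\be\|P\xi\|_{B_i'}^2\leq2\be\|P\xi_i\|_{B_i'}^2+2w\,\be\|P\tilde\delta_i\|^2\leq\frac{32(1+w)n}{N^2}+\frac{16wn}{N^2}.
\]
The sum of these terms over $i$ is at most $1/2$. Together with \eqref{light}, this gives $\sum_i\be\|\zeta\|_{B_i'}^2\leq2$ and proves \eqref{test}.
\end{proof}

\end{document}
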